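# Inversion of the Transition Distribution is Optimal up to a Factor of Two for Strong Approximation on a Fixed Grid in $\mathbb{R}^1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalar diffusion can be simulated by inverting its transition distribution function at uniform random numbers. We take these numbers from the increments of the driving Wiener process and study the pathwise error. The equation is assumed non-explosive, with a non-negative diffusion coefficient. Its coefficients either satisfy the Engelbert–Schmidt conditions or are continuous and give uniqueness in law.

We prove that, on every deterministic grid, the $L^p$ error of inversion is at most $\max(2^{1/p},2^{1-1/p})\le 2$ times that of the best method observing the Wiener process on the same grid. This holds for every horizon and every increasing functional of the sampled path, and the constant is sharp. Among step-by-step samplers with the exact transition law, inversion is exactly optimal. It converges if and only if the solution is strong, and it converges uniformly in time for ergodic equations with pathwise uniqueness. For the stationary solution of $dX_t=(1+X_t^2)\,dW_t$, its mean error with step $\Delta$ has order $\Delta\log(1/\Delta)$ at all grid times $t\ge1$, and no method on that grid has a better order.

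**Key Words**

Diffusion Processes, Strong Approximation, Inversion Method, Stochastic Monotonicity, Volatility Induced Stationarity.

## 1 Introduction

Consider the scalar stochastic differential equation (SDE)

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t \tag{1}$$

on an open interval $I$, where $X_0$ is independent of the Wiener process $W$. Throughout, the solution is non-explosive and one of the following holds (see appendix 1):

- $b>0$ and $(1+|a|)/b^2$ is locally integrable;
- $I=\mathbb R$, $a$ and $b\ge0$ are continuous, and the solution is unique in law.

The problem of strong approximation is to recover $X$ from the values of $W$ on a grid $0=t_0<\dots<t_n=T$. The best attainable error has been determined one class of equations at a time.

For smooth coefficients, the optimal order and asymptotically optimal schemes go back to Clark and Cameron (1980), Newton (1986) and Müller-Gronbach (2004). For a piecewise smooth drift with jumps the optimal order is $3/4$, attained by a transformed Milstein-type scheme (Müller-Gronbach and Yaroslavtseva, 2022, 2023). For additive noise and $\alpha$-Hölder drift the worst-case order is $(1+\alpha)/2$ (Butkovsky et al., 2021; Ellinger et al., 2025). For the Cox–Ingersoll–Ross (CIR) process it depends on the parameters and can be arbitrarily small (Hefter and Herzwurm, 2018; Hefter and Jentzen, 2019; see also arXiv:2612.44896). These results use different schemes, and their error bounds involve constants that depend on the coefficients and on $T$.

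Nicolau (2004) was motivated by equations with volatility induced stationarity, such as $dX_t=(1+X_t^2)\,dW_t$, for which the Euler scheme is unstable. He proposed to compute the transition distribution function $F$ and to invert it at each step. He described the method as free, in principle, of strong error. Inversion does give the exact law, but it does not reproduce the path of $X$. This leaves the question of how close to that path it comes when its random numbers are taken from $W$.

In this article we show that it comes as close as any method can, up to a factor of two. For instance, if $\hat X_i$ denotes the simulated value at time $t_i$, then

$$E\big(X_{t_i}-\hat X_i\big)^2\;\le\;2\,E\Big(X_{t_i}-E\big[X_{t_i}\mid X_0,W_{t_1},\dots,W_{t_n}\big]\Big)^2$$

for every equation above with finite second moments, every grid and every $i$. The steps need not be small and the horizon is arbitrary. No smoothness or growth condition is imposed.

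Thus a single one-step scheme, built only from the law of $X$, is near-optimal for each individual equation. Every error bound for $X_{t_i}$ proved for any method on a deterministic grid applies to it, including bounds for equations whose optimal order is still unknown. To our knowledge no result of this kind has been available, even for smooth coefficients.

The scheme itself is not new. Inverse distribution functions driven by common random numbers are used for the CIR process by Giles and Sheridan-Methven (2023). The scheme of Liu et al. (2022) applies a learned conditional quantile function to Gaussian increments.

Our proof combines two known ideas. The first is the coupling of noise of Müller-Gronbach and Yaroslavtseva (2023), in which the Brownian bridges between grid points are resampled. It was introduced to prove lower bounds, and we show that it is also an upper bound for inversion.

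The second is the optimality of quantile couplings of stochastically monotone processes (Rüschendorf, 1985; Backhoff-Veraguas et al., 2022; Hitz and Robinson, 2024; see also Alfonsi et al., 2014). In those transport problems the coupling can be chosen, and two processes with the same law are coupled at zero cost. Here the dependence of $X$ on $W$ is prescribed and the scheme sees only the increments. The additional fact that we need is that the transition law of $X$, conditioned on the increment of $W$, increases with that increment.

Section 2 defines the scheme and states the results, and Section 3 treats two examples. The proofs are in the appendices.

## 2 Strong approximation through the conditional distribution function

Write $X^x$ for the solution started at $x$, and put

$$F(\Delta,x,z)=P(X^x_\Delta\le z),\qquad F^{-1}(\Delta,x,u)=\inf\{z:F(\Delta,x,z)\ge u\}.$$

Fix a deterministic grid, with steps $\Delta_i=t_i-t_{i-1}$ and increments $\xi_i=W_{t_i}-W_{t_{i-1}}$. Let $\Phi$ be the standard normal distribution function. The *inversion scheme* is the following procedure.

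1. Set $\hat X_0=X_0$ and $i=1$.
2. Set $u_i=\Phi(\xi_i/\sqrt{\Delta_i})$.
3. Set $\hat X_i=F^{-1}(\Delta_i,\hat X_{i-1},u_i)$.
4. Increase $i$ by one and return to step 2.

We abbreviate steps 2 and 3 as $\hat X_i=Q_i(\hat X_{i-1},\xi_i)$. The vectors $\hat{\mathbf X}=(\hat X_0,\dots,\hat X_n)$ and $\mathbf X=(X_{t_0},\dots,X_{t_n})$ have the same law.

We use "increasing" in the weak sense. A functional $f:I^{n+1}\to\mathbb R$ is called increasing if it is Borel and increasing in each coordinate. Examples are the value at one time, the average, the maximum, the minimum and the indicator that a level has been exceeded.

We first compare inversion with other samplers of the exact law. Let $\eta_1,\eta_2,\dots$ be independent uniform variables, independent of $(X,W)$. An *exact scheme* is a vector $\mathbf Z=(Z_0,\dots,Z_n)$ with $Z_0=X_0$ such that, for each $i\ge1$:

- $Z_i$ is a Borel function of $X_0$ and $(\xi_j,\eta_j)_{j\le i}$;
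- given $X_0$ and $(\xi_j,\eta_j)_{j<i}$, the distribution function of $Z_i$ is $F(\Delta_i,Z_{i-1},\cdot)$.

**Proposition 1** *Assume (A) or (B) of appendix 1. For every grid, every exact scheme $\mathbf Z$, every increasing functional $f$ and every convex $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$,*

$$E\,\psi\big(f(\mathbf X)-f(\hat{\mathbf X})\big)\le E\,\psi\big(f(\mathbf X)-f(\mathbf Z)\big). \tag{2}$$

**Proof.** See appendix 2.

We now allow arbitrary competitors. For $1\le p<\infty$ define the minimal error

$$e_p\big(f(\mathbf X)\big)=\inf_g\big\|f(\mathbf X)-g(X_0,W_{t_1},\dots,W_{t_n})\big\|_p,$$

where $g$ ranges over all Borel functions. A competitor $g$ need not be recursive, and it may be designed for the particular equation, $f$ and $p$. Independent randomization would not lower the infimum.

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $(X_0,\xi_1,\dots,\xi_n)$. For a strong solution, $\mathbf X'$ is obtained by resampling the Brownian bridges. The following is our main result.

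**Proposition 2** *Assume (A) or (B). For every grid, every increasing functional $f$ and every $1\le p<\infty$,*

$$e_p\big(f(\mathbf X)\big)\le\big\|f(\mathbf X)-f(\hat{\mathbf X})\big\|_p\le\big\|f(\mathbf X)-f(\mathbf X')\big\|_p\le c_p\,e_p\big(f(\mathbf X)\big), \tag{3}$$

*where $c_p=\max(2^{1/p},2^{1-1/p})$. For each $p$, $c_p$ is the smallest constant that bounds the ratio of the second term to the first for all such equations, grids and functionals.*

**Proof.** See appendix 2, and section 3 for the sharpness of $c_p$.

One simulated path therefore serves all $f$ and $p$ simultaneously. Moreover, the third term of (3) involves only exact solutions, so the error can be estimated without a stability analysis of the scheme.

The next result identifies when the scheme converges. Put $\delta=\sup_i\Delta_i$.

**Proposition 3** *Assume (A) or (B), and let $X_0=x_0$ be constant.*

*(a) On grids of $[0,T]$, $\max_i|X_{t_i}-\hat X_i|\to0$ in probability as $\delta\to0$ if and only if $X$ is a strong solution on $[0,T]$.*

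*(b) Suppose that pathwise uniqueness holds and that, for every $x\in I$, $X^x_t$ converges in law as $t\to\infty$ to one invariant probability $\mu$ on $I$. Then, on grids of $[0,\infty)$ and for every $\varepsilon>0$,*

$$\lim_{\delta\to0}\ \sup_{i\ge0}P\big(|X_{t_i}-\hat X_i|>\varepsilon\big)=0 .$$

*If also $\int|x|^p\,\mu(dx)<\infty$ for some $p\ge1$, and $\mu$ gives positive mass to both $\{x\le x_0\}$ and $\{x\ge x_0\}$, then*

$$\lim_{\delta\to0}\ \sup_{i\ge0}E|X_{t_i}-\hat X_i|^p=0 .$$

**Proof.** See appendix 2.

Strong convergence uniformly in time is usually derived from a contraction condition on the coefficients (e.g. Fang and Giles, 2020). Part (b) needs no such condition. It covers every positive recurrent equation with continuously differentiable coefficients and $b>0$, including those with volatility induced stationarity.

In practice $F$ may have to be approximated, for example by the Monte Carlo estimator of Nicolau (2004). Let $\tilde F(\Delta,x,\cdot)$ be distribution functions on $I$, Borel in $x$, computed independently of $(X,W)$ and then held fixed. Let $\tilde X$ be the scheme with $\tilde F$ in place of $F$, and put

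$$D_i(z)=\big|\tilde F(\Delta_i,\tilde X_{i-1},z)-F(\Delta_i,\tilde X_{i-1},z)\big|.$$

**Proposition 4** *Assume (A) or (B), and let $f:I\to\mathbb R$ be increasing. If $0\le f\le1$, then*

$$E|f(\tilde X_n)-f(\hat X_n)|\le\sum_{i=1}^nE\sup_zD_i(z).$$

*If instead the functions $v_i(x)=Ef(X^x_{T-t_i})$ are finite and $K$-Lipschitz, then the left side is at most $K\sum_iE\int_ID_i(z)\,dz$.*

**Proof.** See appendix 2.

Remarks:

(i) The CIR equation $dX_t=(\alpha-\lambda X_t)\,dt+\sigma\sqrt{X_t^+}\,dW_t$ satisfies (B). For $\alpha,\sigma>0$ and $x\ge0$, $F$ is a scaled non-central chi-square distribution function. Its inversion is therefore optimal up to $c_p$ for all such parameters, whether or not zero is accessible.

(ii) Let $p>1$ and $E|X_T|^p<\infty$. Suppose that $v_i(x)=EX^x_{T-t_i}$ is finite and that, for some $\kappa>0$, $v_i(x)-v_i(y)\ge\kappa(x-y)$ whenever $x\ge y$. Since $v_i(X_{t_i})-v_i(\hat X_i)$ is a martingale, Doob's inequality and (3) give

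$$\Big\|\max_i|X_{t_i}-\hat X_i|\Big\|_p\le\frac{p\,c_p}{(p-1)\kappa}\,e_p(X_T).$$

The maximal error over the grid is then also optimal up to a constant. One can take $\kappa=1$ if every $X^x$ is a martingale, and $\kappa=e^{-\lambda T}$ for the CIR process with $\lambda\ge0$.

(iii) Optimality refers to the information used about $W$. We make no claim about the cost of computing $F$, which is a deterministic task that does not depend on the path. Methods that choose their observation times adaptively, or that use time integrals of $W$, are outside the comparison.

## 3 Examples

Our two examples are the equations simulated by Nicolau (2004). We use uniform grids with step $\Delta$.

The first is the Ornstein–Uhlenbeck process $dX_t=-X_t\,dt+dW_t$, $X_0=0$. Here

$$\hat X_i=e^{-\Delta}\hat X_{i-1}+\sqrt{\frac{1-e^{-2\Delta}}{2\Delta}}\;\xi_i .$$

The innovation $X_{t_i}-e^{-\Delta}X_{t_{i-1}}$ has correlation $\rho>0$ with $\xi_i$, where $\rho^2=(2/\Delta)\tanh(\Delta/2)$. Hence $X_{t_i}-\hat X_i$ has variance $2(1-\rho)\operatorname{Var}X_{t_i}$. The conditional mean, which is optimal for every $p$, has error variance $(1-\rho^2)\operatorname{Var}X_{t_i}$. Both errors are centred Gaussian, so

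$$\|X_{t_i}-\hat X_i\|_p=\sqrt{\frac2{1+\rho}}\;e_p(X_{t_i}),\qquad i\ge1 .$$

The error is not zero, but at $\Delta=0.5$ it exceeds the minimum by less than $0.3\%$.

This example also proves that $c_p$ is sharp. Take $n=1$ and $f(\mathbf X)=1\{X_\Delta>z\}$, with $z=z(\Delta)$ chosen so that $P(X_\Delta>z)=q$. As $\Delta\to\infty$ we have $\rho\to0$, and so $\|f(\mathbf X)-f(\hat{\mathbf X})\|_p^p\to2q(1-q)$. The constant competitors $0$ and $1/2$ give $e_p^p\le\min(q,2^{-p})$. The choice $q=1/2$ forces a constant of at least $2^{1-1/p}$, and letting $q\to0$ forces at least $2^{1/p}$.

The second example is the stationary local martingale

$$dX_t=(1+X_t^2)\,dW_t,\qquad X_0\text{ with density }\bar p(x)=\frac2{\pi(1+x^2)^2}. \tag{4}$$

The process $R=\arctan X$ solves $dR_t=-\tan R_t\,dt+dW_t$. Its transition density from $x$ to $y$ is

$$e^{\Delta/2}\,\frac{\cos y}{\cos x}\;\frac2\pi\sum_{k\ge1}e^{-k^2\Delta/2}\sin k\Big(x+\frac\pi2\Big)\sin k\Big(y+\frac\pi2\Big).$$

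The series, with the factor $2/\pi$, is the density of Brownian motion killed at $\pm\pi/2$. The killing does not appear in Nicolau (2004), but it is needed for the total mass to be one. Thus $F$ is explicit.

Strong rates for driftless strict local martingales on a finite horizon were obtained by Jacquier (2026) with an Euler-type scheme. For (4) we obtain the exact order, uniformly in time.

**Proposition 5** *For equation (4) and $0<\Delta\le1$,*

$$\sup_{i\ge0}E|X_{t_i}-\hat X_i|\le\Delta\big(\log(1/\Delta)+4\big).$$

*There are absolute constants $c,\Delta_0>0$ such that $e_1(X_{t_i})\ge c\,\Delta\log(1/\Delta)$ whenever $\Delta\le\Delta_0$ and $t_i\ge1$.*

**Proof.** See appendix 3.

So no method on the uniform grid has mean error $O(\Delta)$, although the coefficient is a polynomial. Each dyadic range of heights below $\Delta^{-1/2}$ contributes an amount of order $\Delta$ to the error.

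## References

Alfonsi, A., Jourdain, B. and Kohatsu-Higa, A. (2014), Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme, *Ann. Appl. Probab.* 24.

arXiv:2612.44896, The role of observation order in the optimal strong approximation of Cox–Ingersoll–Ross processes, preprint.

Backhoff-Veraguas, J., Källblad, S. and Robinson, B. A. (2022), Adapted Wasserstein distance between the laws of SDEs, arXiv:2209.03243.

Butkovsky, O., Dareiotis, K. and Gerencsér, M. (2021), Approximation of SDEs: a stochastic sewing approach, *Probab. Theory Related Fields* 181.

Cambanis, S., Simons, G. and Stout, W. (1976), Inequalities for $Ek(X,Y)$ when the marginals are fixed, *Z. Wahrsch. Verw. Gebiete* 36.

Cherny, A. S. (2002), On the uniqueness in law and the pathwise uniqueness for stochastic differential equations, *Theory Probab. Appl.* 46.

Chueshov, I. and Scheutzow, M. (2004), On the structure of attractors and invariant measures for a class of monotone random systems, *Dyn. Syst.* 19.

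Clark, J. M. C. and Cameron, R. J. (1980), The maximum rate of convergence of discrete approximations for stochastic differential equations, *Lecture Notes in Control and Inform. Sci.* 25.

Ellinger, S., Müller-Gronbach, T. and Yaroslavtseva, L. (2025), Sharp lower error bounds for strong approximation of SDEs with a drift coefficient of Hölder or Sobolev regularity using a Weierstraß scale, arXiv:2504.20728.

Fang, W. and Giles, M. B. (2020), Adaptive Euler–Maruyama method for SDEs with nonglobally Lipschitz drift, *Ann. Appl. Probab.* 30.

Giles, M. B. and Sheridan-Methven, O. (2023), Approximating inverse cumulative distribution functions to produce approximate random variables, *ACM Trans. Math. Software* 49.

Hefter, M. and Herzwurm, A. (2018), Strong convergence rates for Cox–Ingersoll–Ross processes: full parameter range, *J. Math. Anal. Appl.* 459.

Hefter, M. and Jentzen, A. (2019), On arbitrarily slow convergence rates for strong numerical approximations of Cox–Ingersoll–Ross processes and squared Bessel processes, *Finance Stoch.* 23.

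Hitz, M. and Robinson, B. A. (2024), Bicausal optimal transport for SDEs with irregular coefficients, arXiv:2403.09941.

Jacquier, A. (2026), Strong rate for one-dimensional driftless continuous strict local martingales, arXiv:2610.39896.

Karatzas, I. and Shreve, S. E. (1991), *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer.

Liu, S., Grzelak, L. A. and Oosterlee, C. W. (2022), The seven-league scheme: deep learning for large time step Monte Carlo simulations of stochastic differential equations, *Risks* 10.

Müller-Gronbach, T. (2004), Optimal pointwise approximation of SDEs based on Brownian motion at discrete points, *Ann. Appl. Probab.* 14.

Müller-Gronbach, T. and Yaroslavtseva, L. (2022), A strong order 3/4 method for SDEs with discontinuous drift coefficient, *IMA J. Numer. Anal.* 42.

Müller-Gronbach, T. and Yaroslavtseva, L. (2023), Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise, *Ann. Appl. Probab.* 33.

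Newton, N. J. (1986), An asymptotically efficient difference formula for solving stochastic differential equations, *Stochastics* 19.

Nicolau, J. (2004), A method for simulating non-linear stochastic differential equations in $\mathbb R^1$, ISEG, Universidade Técnica de Lisboa.

Pisier, G. (1986), Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* 1206.

Rogers, L. C. G. and Williams, D. (2000), *Diffusions, Markov Processes and Martingales*, vol. 2, Cambridge University Press.

Rüschendorf, L. (1985), The Wasserstein distance and approximation theorems, *Z. Wahrsch. Verw. Gebiete* 70.

Stroock, D. W. and Varadhan, S. R. S. (1979), *Multidimensional Diffusion Processes*, Springer.

## Appendix 1

Our two alternative assumptions are the following.

**(A)** $I=(l,r)$, the coefficients are Borel, $b>0$ on $I$, and $(1+|a|)/b^2$ is locally integrable on $I$. From every initial point the solution stays in $I$ for all time.

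**(B)** $I=\mathbb R$, the coefficients are continuous and $b\ge0$. From every initial point there is a non-explosive weak solution, and it is unique in law.

Under (A), weak existence and uniqueness in law follow from the Engelbert–Schmidt theorem (Karatzas and Shreve, 1991, section 5.5). Uniqueness in law of $X$ implies uniqueness in law of the pair $(X,W)$ (Cherny, 2002). Consequently, in both cases, given the past at time $t$, the pair $(X_{t+\Delta},W_{t+\Delta}-W_t)$ has the law of $(X_\Delta^x,W_\Delta)$ with $x=X_t$. We do not assume that the solution is strong.

Under (A), the ergodic hypothesis of proposition 3(b) holds if the scale function maps $I$ onto $\mathbb R$ and the speed measure is finite (Rogers and Williams, 2000, section V.54). In that case $\mu$ has a positive density on $I$.

The proofs use the assumptions mainly through the following lemma.

**Lemma 1** *Assume (A) or (B), and let $\Delta>0$. There is a Borel function $\Psi:I\times\mathbb R\times(0,1)\to I$, increasing in each of its first two arguments, with the following property. If $\xi\sim N(0,\Delta)$ and $V$ is an independent uniform variable, then $(\Psi(x,\xi,V),\xi)$ has the law of $(X^x_\Delta,W_\Delta)$ for every $x\in I$.*

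**Proof.** The statement is invariant under increasing homeomorphisms of the state space. Under (A) we therefore apply the scale function, which preserves (A), and assume $a=0$.

Let $\varphi$ be the $N(0,\Delta)$ density. We first prove that

$$E\Big[f(X^x_\Delta)\frac{k(W_\Delta)}{\varphi(W_\Delta)}\Big]\le E\Big[f(X^{x'}_\Delta)\frac{k(W_\Delta-\theta)}{\varphi(W_\Delta)}\Big] \tag{5}$$

for $x\le x'$ and $\theta\ge0$. Here $f$ is bounded, continuous and increasing on $\mathbb R$, and $k\ge0$ is continuous with compact support.

(i) Suppose that $a$ and $b\ge0$ are Lipschitz on $\mathbb R$. Let $Y$ start at $x'$ and solve (1) with driving path $W_t+\theta t/\Delta$. Then $Y$ solves an equation driven by $W$ with the same diffusion coefficient and with drift $a+\theta b/\Delta\ge a$. The comparison theorem (Karatzas and Shreve, 1991, proposition 5.2.18) gives $Y_\Delta\ge X^x_\Delta$.

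On $[0,\Delta]$, the law of the shifted path has density $\varphi(W_\Delta-\theta)/\varphi(W_\Delta)$ with respect to Wiener measure. So the right side of (5) equals $E[f(Y_\Delta)k(W_\Delta)/\varphi(W_\Delta)]$, and (5) follows.

(ii) Both sides of (5) are expectations of bounded continuous functions of $(X_\Delta,W_\Delta)$. It therefore suffices to find equations as in (i) for which this pair converges in law, from every initial point in $I$.

Under (B), take bounded Lipschitz functions $a_m$ and $b_m\ge0$ converging locally uniformly to $a$ and $b$. The martingale problem for $(X,W)$ is well posed and has continuous coefficients. Solutions of martingale problems whose coefficients converge locally uniformly to these converge in law (Stroock and Varadhan, 1979, theorem 11.1.4).

Under (A), let $B$ be a Brownian motion started at $x$, with exit time $\zeta$ from $I$. For $u<\zeta$ put

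$$A_u=\int_0^ub(B_v)^{-2}\,dv,\qquad M_u=\int_0^ub(B_v)^{-1}\,dB_v .$$

The function $A$ is continuous and strictly increasing, and $A_{\zeta-}=\infty$ by non-explosion. With $\tau=A^{-1}$, the process $(B_{\tau_t},M_{\tau_t})$ has the law of $(X^x_t,W_t)$.

Choose Lipschitz functions $b_m$ on $\mathbb R$, each bounded above and away from zero, with $1/b_m\to1/b$ in $L^2_{\rm loc}(I)$. Define $A^m,M^m,\tau^m$ from $b_m$ and the same $B$. The Green function of $B$ on a compact subinterval of $I$ is bounded. Hence $A^m\to A$ and $M^m\to M$ in probability, uniformly up to the exit time from any such subinterval.

Along a subsequence the convergence is almost sure and locally uniform on $[0,\zeta)$. Since $\tau_\Delta<\zeta$, we get $\tau^m_\Delta\to\tau_\Delta$, and the pairs converge. This proves (5).

(iii) By bounded convergence, (5) also holds for $f=1_{(z,\infty)}$. Let $h_{x,z}(w)$ be a version of $P(X^x_\Delta>z\mid W_\Delta=w)$. Then (5) says that

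$$h_{x,z}(w)\le h_{x',z}(w+\theta)\quad\text{for almost every }w .$$

Taking $x=x'$ shows that $h_{x,z}$ has a unique increasing right-continuous version, which we denote by $H(x,w,z)$.

An inequality that holds almost everywhere between right-continuous functions holds everywhere. So $H$ is increasing in $x$ and decreasing in $z$. For fixed $z$ it is Borel in $(x,w)$, being monotone in $x$ and right-continuous in $w$.

Fix $x$. For almost every $w$, the function $H(x,w,\cdot)$ agrees on $I\cap\mathbb Q$ with the conditional survival function of $X^x_\Delta$. It then tends to $1$ at the left end of $I$ and to $0$ at the right end. By monotonicity in $w$, these limits hold for every $w$. The function

$$\Psi(x,w,v)=\inf\{z\in I\cap\mathbb Q:H(x,w,z)\le v\}$$

therefore takes values in $I$ and has the required properties. $\square$

In particular $F(\Delta,x,z)$ is decreasing in $x$. Thus $Q_i(x,w)$ is increasing in both arguments.

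## Appendix 2

Let $\Psi_i$ be given by lemma 1 for the step $\Delta_i$. By the Markov property, the joint law of $\mathbf X$, the $\xi_i$ and the $\eta_i$ is unchanged if we assume that

$$X_{t_i}=\Psi_i(X_{t_{i-1}},\xi_i,V_i), \tag{6}$$

where the $V_i$ are uniform and $X_0$ and all the $\xi_i,V_i,\eta_i$ are independent.

**Proof of proposition 1** Use (6). Call a set *upper* if its indicator is increasing. We first show that, for Borel upper sets $A,B\subset I^{n+1}$,

$$P(\mathbf X\in A,\ \mathbf Z\in B)\le P(\mathbf X\in A,\ \hat{\mathbf X}\in B). \tag{7}$$

Define $\mathbf Z^k$ by

$$Z^k_i=Z_i\quad(i\le k),\qquad Z^k_i=Q_i(Z^k_{i-1},\xi_i)\quad(i>k).$$

Then $\mathbf Z^n=\mathbf Z$ and $\mathbf Z^0=\hat{\mathbf X}$. It suffices to show that replacing $\mathbf Z^k$ by $\mathbf Z^{k-1}$ does not decrease the probability.

Condition on $X_0$ and on $(\xi_j,V_j,\eta_j)$ for all $j\ne k$. This fixes both paths up to index $k-1$, and we write $x=X_{t_{k-1}}$ and $y=Z_{k-1}$. It also fixes the increasing maps $\Psi_j(\cdot,\xi_j,V_j)$ and $Q_j(\cdot,\xi_j)$ for $j>k$. Hence there are upper subsets $A',B'$ of $I$ such that

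$$\{\mathbf X\in A\}=\{\Psi_k(x,\xi_k,V_k)\in A'\},$$

$$\{\mathbf Z^k\in B\}=\{Z_k\in B'\},\qquad\{\mathbf Z^{k-1}\in B\}=\{Q_k(y,\xi_k)\in B'\}.$$

Under this conditioning, put

$$\alpha(w)=P\big(\Psi_k(x,w,V_k)\in A'\big),\quad\beta(w)=P(Z_k\in B'\mid\xi_k=w),\quad\beta^*(w)=1\{Q_k(y,w)\in B'\}.$$

Since $V_k$ and $\eta_k$ are independent, the two probabilities to be compared are $E[\alpha(\xi_k)\beta(\xi_k)]$ and $E[\alpha(\xi_k)\beta^*(\xi_k)]$. We use three facts:

- $\alpha$ is increasing, by lemma 1.
- $\beta^*$ equals $0$ to the left and $1$ to the right of some $c\in[-\infty,\infty]$, while $0\le\beta\le1$.
- $E\beta(\xi_k)=E\beta^*(\xi_k)$, because by exactness both equal $P(X^y_{\Delta_k}\in B')$.

As in the Neyman–Pearson lemma, with $\alpha(\pm\infty)$ understood as limits,

$$E\big[\alpha(\xi_k)(\beta^*-\beta)(\xi_k)\big]=E\big[(\alpha(\xi_k)-\alpha(c))(\beta^*-\beta)(\xi_k)\big]\ge0 .$$

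This proves (7).

The passage to convex losses is classical (Cambanis et al., 1976). Put $U=f(\mathbf X)$, $\hat U=f(\hat{\mathbf X})$ and $U'=f(\mathbf Z)$. These variables have the same law, and (7) gives $P(U>s,U'>t)\le P(U>s,\hat U>t)$ for all $s,t$. Therefore, for $d\ge0$,

$$E(U-\hat U-d)^+=\int P(U>t+d,\ \hat U\le t)\,dt\le\int P(U>t+d,\ U'\le t)\,dt=E(U-U'-d)^+ .$$

In the same way, $E(\hat U-U-d)^+\le E(U'-U-d)^+$. Finally, $\psi(s)$ is an integral of the functions $(s-d)^+$ and $(-s-d)^+$ against positive measures on $d\ge0$. Tonelli's theorem gives (2). $\square$

**Proof of proposition 2** The first inequality in (3) holds by definition.

Use (6), and put $Z_0=X_0$ and $Z_i=\Psi_i(Z_{i-1},\xi_i,\eta_i)$. This is an exact scheme. Given $\gamma=(X_0,\xi_1,\dots,\xi_n)$, it is an independent copy of $\mathbf X$, so we may take $\mathbf X'=\mathbf Z$. Proposition 1 with $\psi(s)=|s|^p$ gives the second inequality.

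For the third, write $V=(V_i)_{i\le n}$ and $\eta=(\eta_i)_{i\le n}$, and consider the linear operator

$$(\mathcal DU)(\gamma,V,\eta)=U(\gamma,V)-U(\gamma,\eta).$$

Its norm is at most $2$ on $L^1$ and on $L^\infty$. On $L^2$,

$$\|\mathcal DU\|_2^2=2E\operatorname{Var}(U\mid\gamma)\le2\|U\|_2^2 .$$

By the Riesz–Thorin theorem, its norm on $L^p$ is at most $c_p$. For any competitor $g$ with finite error, take $U=f(\mathbf X)-g$. Since $g$ is a function of $\gamma$, we have $\mathcal DU=f(\mathbf X)-f(\mathbf X')$. Taking the infimum over $g$ finishes the proof. $\square$

**Proof of proposition 3** Let $\chi:I\to(0,1)$ be an increasing homeomorphism.

(a) If the scheme converges, then $X_t$ is a limit in probability of functions of $(W_s)_{s\le t}$. So the solution is strong.

Conversely, let $X$ be strong and take any sequence of grids with $\delta\to0$. Fix $t$, and let $t_i$ be the last grid point not exceeding $t$. The variable $\chi(X_t)$ can be approximated in $L^2$ by bounded continuous functions of finitely many values of $W$. Moving their time arguments to the grid and using continuity of paths, we get $e_2(\chi(X_{t_i}))\to0$. By proposition 2, $\chi(X_{t_i})-\chi(\hat X_i)\to0$ in $L^2$. Both $X_{t_i}$ and $\hat X_i$ are tight in $I$, so $X_{t_i}-\hat X_i\to0$ in probability.

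Now $\mathbf X$ and $\hat{\mathbf X}$ both have the law of the sampled continuous process. Their largest oscillations over time windows of length $\varepsilon$ therefore tend to zero in probability as $\varepsilon\to0$, uniformly in the grid. Applying the previous paragraph to a finite $\varepsilon$-net of times $t$ gives convergence of the maximum.

(b) We use the sandwich argument for order-preserving systems (cf. Chueshov and Scheutzow, 2004). By the Yamada–Watanabe theorem every $X^x$ is strong, so (a) applies from every initial point.

The laws of $X_t$, $t\ge0$, are tight in $I$, since they depend continuously on $t$ and converge. Given $\varepsilon>0$, choose $x_-<x_+$ in $I$ and then $S>0$ such that

$$\sup_tP\big(X_t\notin[x_-,x_+]\big)\le\varepsilon,\qquad\sup_{t\ge S}\big(E\chi(X_t^{x_+})-E\chi(X_t^{x_-})\big)\le\varepsilon .$$

Times $t_i\le S$ are covered by (a). If $t_i>S$ and $\delta\le1$, choose $j$ with $S\le t_i-t_j\le S+1$. Starting from $x_\pm$ at index $j$, run the recursion (6) and the inversion scheme with the same variables as $\mathbf X$ and $\hat{\mathbf X}$. Call the results $Y^\pm$ and $\hat Y^\pm$.

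With probability at least $1-2\varepsilon$, both $X_{t_j}$ and $\hat X_j$ lie in $[x_-,x_+]$. On this event $Y_i^-\le X_{t_i}\le Y_i^+$ and $\hat Y_i^-\le\hat X_i\le\hat Y_i^+$. Hence

$$E|\chi(X_{t_i})-\chi(\hat X_i)|\le2\varepsilon+E\big[\chi(Y_i^+)-\chi(Y_i^-)\big]+\sum_\pm E|\chi(Y_i^\pm)-\chi(\hat Y_i^\pm)| .$$

The middle term is at most $\varepsilon$. By (a) on $[0,S+1]$, the sum tends to zero with $\delta$, uniformly in $i$ and in the grid. Since $\varepsilon$ is arbitrary, tightness gives the first assertion.

Invariance of $\mu$ and monotonicity in the initial point give, for all $t$ and $z$,

$$P(X_t>z)\,\mu\{x\ge x_0\}\le\mu\{x>z\},\qquad P(X_t<z)\,\mu\{x\le x_0\}\le\mu\{x<z\}.$$

Under the additional hypotheses, the variables $|X_t|^p$ are therefore uniformly integrable. So are the $|\hat X_i|^p$, which have the same laws. The second assertion follows. $\square$

**Proof of proposition 4** Compare the scheme that uses $\tilde F$ in its first $i$ steps with the one that uses it in its first $i-1$ steps. Both use $F$ afterwards. Their terminal values are $\Gamma(y)$ and $\Gamma(y')$, where

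$$y=\tilde F^{-1}(\Delta_i,\tilde X_{i-1},u_i),\qquad y'=F^{-1}(\Delta_i,\tilde X_{i-1},u_i),$$

and $\Gamma$ is the composition of the maps $Q_j(\cdot,\xi_j)$, $j>i$.

The map $\Gamma$ is increasing and independent of $(y,y')$. Given $(y,y')$, the difference $f(\Gamma(y))-f(\Gamma(y'))$ therefore has a fixed sign. With $v_i(x)=Ef(X^x_{T-t_i})$, this gives

$$E|f(\Gamma(y))-f(\Gamma(y'))|=E|v_i(y)-v_i(y')| .$$

Condition on $\tilde X_{i-1}$. Both $y$ and $y'$ are increasing in $u_i$, so they lie on different sides of the boundary of a given half-line with probability at most $\sup_zD_i(z)$. If $0\le f\le1$, integration over the level sets of $v_i$ gives the bound $\sup_zD_i(z)$. In the Lipschitz case, use $E[|y-y'|\mid\tilde X_{i-1}]=\int_I D_i(z)\,dz$. Summing over $i$ proves both bounds. $\square$

## Appendix 3

**Proof of proposition 5** Let $T=t_n$ be any grid time and $b(x)=1+x^2$. The process $R=\arctan X$ solves, path by path,

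$$R_t=R_0-\int_0^t\tan R_s\,ds+W_t .$$

At a driving path for which $R$ stays in $(-\pi/2,\pi/2)$, the derivative of $R_T$ in a continuous direction $h$ with $h_0=0$ is

$$\int_0^TJ_s\,dh_s,\qquad J_s=\exp\Big(-\int_s^Tb(X_u)\,du\Big). \tag{8}$$

The function $J$ is increasing, takes values in $(0,1]$, and satisfies $\dot J_s=b(X_s)J_s$.

*Upper bound.* Write $W=\ell+\beta$, where $\ell$ is the piecewise linear interpolation on the grid. Let $\beta'$ be an independent copy of $\beta$, and let $X'$ be the solution from $X_0$ driven by $\ell+\beta'$. By proposition 2 it suffices to bound $E|X_T-X'_T|$.

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Put $\beta_\theta=\beta\cos\theta+\beta'\sin\theta$. For each $\theta$, the pair $(\beta_\theta,\partial_\theta\beta_\theta)$ has the law of $(\beta,\beta')$. If $U$ is a path functional with bounded continuous derivative $DU$, integration over $0\le\theta\le\pi/2$ gives

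$$E|U(\ell+\beta)-U(\ell+\beta')|\le\frac\pi2\,E\big|DU(W)[\beta']\big| .$$

Given $(X_0,W)$, the variable $\int J\,d\beta'$ is centred Gaussian with variance

$$\Lambda^2=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}(J_s-\bar J_i)^2\,ds,$$

where $\bar J_i$ is the mean of $J$ on the $i$th interval. It follows that

$$E|X_T-X'_T|\le\sqrt{\pi/2}\;E\big[b(X_T)\Lambda\big]. \tag{9}$$

To justify this, replace $-\tan$ by a decreasing $C^1$ drift on $\mathbb R$ that has bounded derivative and agrees with it on $[-\pi/2+1/m,\pi/2-1/m]$. Apply the rotation inequality to $\phi(R_T)$, where $\phi$ is $C^1$, its derivative is supported in a compact subset of $(-\pi/2,\pi/2)$, and $0\le\phi'\le\sec^2$. Let $m\to\infty$ by bounded convergence, and then let $\phi\to\tan$ by Fatou's lemma.

The monotonicity of $J$ and the Poincaré inequality on each interval give, respectively,

$$\Lambda^2\le\Delta\sum_i(J_{t_i}-J_{t_{i-1}})^2\le\Delta,\qquad\Lambda^2\le\Delta^2\int_0^Tb(X_s)^2J_s^2\,ds .$$

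A stationary scalar diffusion is reversible. So, given $X_T=x$, the process $(X_{T-s})_{s\le T}$ has the law of $X^x$. Put $L_s=\exp(-2\int_0^sb(X^x_u)\,du)$. Since $\frac12b^2b''=b^2$, Itô's formula shows that

$$b(X^x_s)L_s+\int_0^sb(X_u^x)^2L_u\,du$$

is a non-negative local martingale. Therefore $E[\int_0^Tb(X_s)^2J_s^2\,ds\mid X_T=x]\le b(x)$, and

$$E[\Lambda\mid X_T=x]\le\min\big(\sqrt\Delta,\ \Delta\sqrt{1+x^2}\big).$$

Insert this in (9) and split the integral at $|x|=\Delta^{-1/2}$:

$$E|X_T-X'_T|\le\sqrt{\frac2\pi}\int_{\mathbb R}\frac{\min(\sqrt\Delta,\ \Delta\sqrt{1+x^2})}{1+x^2}\,dx\le2\sqrt{\frac2\pi}\,\Delta\big(\operatorname{arsinh}\Delta^{-1/2}+1\big).$$

Since $\operatorname{arsinh}y\le\log(3y)$ for $y\ge1$, this is at most $\Delta(\log(1/\Delta)+4)$.

*Lower bound.* Let $T\ge1$. Below, $c$ denotes positive absolute constants. For $j\ge0$ let $I_j=(2^j,2^{j+1})$, and let $f_j$ be the nearest-point projection on its closure. Since $|x-y|\ge\sum_j|f_j(x)-f_j(y)|$,

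$$e_1(X_T)\ge\sum_{j\ge0}e_1\big(f_j(X_T)\big). \tag{10}$$

Put $\kappa=1/900$ and fix $j$ with $\kappa4^{-j}\ge\Delta$. Choose a multiple $\tau$ of $\Delta$ in $[\kappa4^{-j}/2,\ \kappa4^{-j}]$. Let $h$ vanish on $[0,T-\tau]$. On each later grid interval, let $h$ be the negative tent function with slopes $\mp\tau^{-1/2}$ that vanishes at both ends. Then

$$\int_0^T\dot h^2\,ds=1,\qquad\int_0^T|h|\,ds=\frac{\Delta\sqrt\tau}4 .$$

The variable $N=\int_0^T\dot h\,dW$ is standard normal and independent of $(X_0,W^\circ)$, where $W^\circ=W-Nh$. The paths $W$ and $W^\circ$ agree on the grid, so every competitor is a function of $(X_0,W^\circ)$.

Let $G(\lambda)$ be the terminal value of the solution driven by $W^\circ+\lambda h$, so that $X_T=G(N)$. Almost surely, $G$ is defined for all $\lambda$. Indeed, for $|\lambda-N|\le m$ the corresponding $R$ lies between the solutions driven by $W_t\pm m\tau^{-1/2}t$. By the Cameron–Martin theorem, these almost surely stay in $(-\pi/2,\pi/2)$.

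Integrating (8) by parts gives

$$G'(N)=b(X_T)\int_0^T|h_s|\,b(X_s)J_s\,ds\ge0 .$$

The same formula holds at each $\lambda$ along the corresponding path, so $G$ is increasing. Thus $f_j(G(0))$ is a median of $f_j(X_T)$ given $(X_0,W^\circ)$, and

$$e_1\big(f_j(X_T)\big)\ge E\int_{\mathbb R}(f_j\circ G)'(\lambda)\,\Phi(-|\lambda|)\,d\lambda\ge\Phi(-2)\,E\big[G'(N);\ X_T\in I_j,\ |N|\le2\big]. \tag{11}$$

Let $E_j$ be the event that $|N|\le2$ and that $X$ stays in $I_j$ during $[T-\tau,T]$. On $I_j$ we have $4^j\le b\le5\cdot4^j$. So on $E_j$,

$$G'(N)\ge16^je^{-5\kappa}\,\frac{\Delta\sqrt\tau}4\ge c\,8^j\Delta .$$

By stationarity, $X_{T-\tau}$ lies in the middle third of $I_j$ with probability at least $c\,8^{-j}$. From there, Chebyshev's inequality for the stopped martingale bounds the probability of leaving $I_j$ within time $\tau$ by

$$\frac{25\cdot16^j\,\tau}{(2^j/3)^2}\le225\kappa=\frac14 .$$

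Also, $N$ is independent of $X_{T-\tau}$ and $P(|N|>2)\le1/4$. Hence $P(E_j)\ge c\,8^{-j}$, and (11) gives $e_1(f_j(X_T))\ge c\Delta$.

For small $\Delta$, at least $c\log(1/\Delta)$ values of $j\ge0$ satisfy $\kappa4^{-j}\ge\Delta$. The lower bound now follows from (10). $\square$
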